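# Recognizing 2-Level Polytopes Is coNP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polytope is called 2-level if, for each facet, the vertices off the facet lie in one parallel hyperplane. These polytopes are the geometric generalization of perfect graphs and of perfect $\{0,\pm1\}$-matrices, both of which have structural characterizations. We show that deciding whether a polytope is 2-level is coNP-complete. This holds when the polytope is given by inequalities, and also when it is given as the convex hull of a list of $\{0,1\}$-vectors, even if it is centrally symmetric. The same construction shows that deciding the integrality of

$$\{x \mid \mathbf 0\le x\le \mathbf 1,\ Ax=\mathbf 2\}$$

is coNP-complete for $\{0,1\}$-matrices $A$ with four 1's in each row. We also prove that recognizing polytopes of minimum positive semidefinite rank is coNP-hard. Finally, for each fixed $\varepsilon>0$, the theta rank of a polytope given by inequalities in $n$ variables is NP-hard to approximate within a factor $n^{1-\varepsilon}$.

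## 1. Introduction

For a $\{0,\pm1\}$-matrix $A$, let $\mathrm n(A)$ be the vector that counts the negative entries of each row. We write $\mathbf 0,\mathbf 1,\mathbf 2$ for constant vectors. Following Conforti, Cornuéjols and De Francesco [7], we call $A$ *perfect* if

$$P(A)=\{x\mid \mathbf 0\le x\le \mathbf 1,\ Ax\le \mathbf 1-\mathrm n(A)\} \tag{1.1}$$

is integral. Perfect matrices were characterized in [7], by Guenin [12], by Boros and Čepek [4], and by Ando [1]. The last of these characterizations uses a bidirected graph $G_A$ attached to $A$. We quote it in the terminology of [1], which will not be needed later.

**Theorem 1.1** (Ando [1]): *Let $A$ be a reduced Horn matrix that is non-reconverging and has no forced zero. Then $P(A)$ is integral exactly when the transitive closure of $G_A$ is perfect and all its nontrivial strong bicliques occur among the rows of $A$.* □

The general case reduces to such matrices. Since perfect graphs can be recognized in polynomial time [6], the integrality of (1.1) is now well understood.

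The right-hand side in (1.1) has a simple meaning: it is the one for which the largest slack of each row on the unit cube equals 1. Let us call an integer system $Ax\le b$ describing a polytope a *unit-slack system* if every slack is at most 1 *on that polytope*. This condition can be tested by linear programming. Up to affine isomorphism, the integral polytopes with a unit-slack description are precisely the *2-level polytopes*.

This class has been reached from several directions. Sullivant [17] identified it with the class of compressed lattice polytopes. Lovász asked for an extension of perfection from graphs to polynomial ideals, and Gouveia, Parrilo and Thomas [9] answered this for finite point sets: the perfect ones, that is, those of theta rank one, are the vertex sets of 2-level polytopes. The class also contains $\{x\mid \mathbf 0\le x\le\mathbf 1,\ b-\mathbf 1\le Ax\le b\}$ for every integer vector $b$ and every totally unimodular matrix $A$, and such matrices too can be recognized in polynomial time [16]. Grande and Sanyal [11] characterized the 2-level matroid base polytopes, and Bohn et al. [3] enumerated the 2-level polytopes of small dimension. It is thus natural to ask whether Theorem 1.1 and these results are instances of one characterization of all 2-level polytopes.

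We show that no such characterization can be efficiently verifiable, unless NP = coNP. Our main result (Theorem 4.6) is that recognizing 2-level polytopes is coNP-complete, from inequalities as well as from vertices. The hard instances given by inequalities have the form

$$R(A)=\{x\mid \mathbf 0\le x\le\mathbf 1,\ Ax=\mathbf 2\}, \tag{1.2}$$

where $A$ is a $\{0,1\}$-matrix with four 1's in each row. This is a unit-slack system. It arises from (1.1), for the matrix with row blocks $A$ and $-A$, by changing the constant 1 in the row inequalities to 2.

The closest earlier results concern integrality in general. Papadimitriou and Yannakakis [14] proved that recognizing integral polyhedra is coNP-complete. Ding, Feng and Zang [8] proved the same for set-covering polyhedra, and Boros, Elbassioni, Gurvich and Tiwary [5] obtained related results for unbounded flow polyhedra. These theorems put no bound on the slacks, and so they do not decide the case that generalizes perfection. To our knowledge, its complexity was unknown in both input models.

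The starting point of our proof is a feature of bidirected graphs. The arcs at a node bound the corresponding variable from above or from below, and at a vertex of the polytope only one of the two sides need be tight. In the setting of Theorem 1.1 this choice is harmless: by the theorems of Sewell [15] and of Ikebe and Tamura [13], perfection of a closed bidirected graph depends only on its underlying undirected graph. We place variables of this kind over a different base polytope, the free sum of four cubes, where the choice matters. The coordinates of each cube are the nodes of a bidirected cycle, and each choice of tight bounds selects some arcs. A fractional vertex appears only when all arcs of all four cycles are selected at once, and this condition encodes satisfiability.

Two features of the construction give further results. (i) When our polytope is not 2-level, it has a hexagonal face. Hence the hardness extends to weaker properties, such as having minimum positive semidefinite rank (Corollary 4.7). (ii) The construction can be iterated, which gives a large gap for the theta rank (Theorem 5.1).

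We do not settle the integrality problem for set-partitioning systems $Ax=\mathbf 1$, $x\ge\mathbf 0$. Nor do we address the slack matrix problem of Aprile et al. [2], in which vertices and inequalities are both supplied.

Section 2 collects known facts on 2-level polytopes. Section 3 reduces satisfiability to a selection problem on bidirected cycles and studies the base polytope. Section 4 constructs the hard instances and proves the main theorem. Section 5 treats the theta rank.

## 2. 2-Level Polytopes

The results in this section are known. We use "node" for graphs and "vertex" for polytopes.

### 2.1. Slacks and polarity

A polytope $P$ is *2-level* if each facet-defining affine function takes only two values on the vertices of $P$.

**Proposition 2.1** (see [17], [9]):

(i) *An integral polytope described by a unit-slack system is 2-level.*

(ii) *Every 2-level polytope is affinely isomorphic to an integral polytope of the form $[0,1]^m\cap L$, where $L$ is an affine subspace.* □

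A two-dimensional $\{0,1\}$-polytope projects injectively onto two of its coordinates, and so it has at most four vertices. Therefore neither a $\{0,1\}$-polytope nor a 2-level polytope has a hexagonal face.

Suppose that $P=-P$ has the origin in its interior. Its *polar* $P^\circ$ is the set of linear forms $f$ with $f\le 1$ on $P$. The facets of $P$ are given by $f=1$ for the vertices $f$ of $P^\circ$, and each such $f$ also takes the value $-1$ at some vertex of $P$. This gives the following.

**Proposition 2.2:** *Let $P=-P$ be a polytope with the origin in its interior. Then $P$ is 2-level if and only if $f(p)=\pm1$ for all vertices $p$ of $P$ and $f$ of $P^\circ$. In particular, $P$ is 2-level if and only if $P^\circ$ is.* □

### 2.2. Semidefinite descriptions

The *theta rank* of a finite set $Y\subseteq\mathbf R^d$ is the least $r\ge1$ with the following property: every affine function nonnegative on $Y$ agrees on $Y$ with a sum of squares of polynomials of degree at most $r$. The theta rank of a polytope is that of its vertex set.

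**Theorem 2.3** (Gouveia, Parrilo and Thomas [9]): *A polytope has theta rank one if and only if it is 2-level.* □

The *positive semidefinite rank* of a polytope $P$ is the least $k$ such that $P$ is a linear image of an affine section of the cone of $k\times k$ positive semidefinite matrices. It is at least $\dim P+1$, and $P$ is called *psd-minimal* if equality holds. This property is affinely invariant.

**Theorem 2.4** (Gouveia, Robinson and Thomas [10, Section 1, Proposition 3.8, Corollary 4.2, Theorem 4.7]):

(i) *Every 2-level polytope is psd-minimal.*

(ii) *Faces and polars of psd-minimal polytopes are psd-minimal.*

(iii) *A polygon is psd-minimal if and only if it has at most four vertices.* □

## 3. Selections on Bidirected Cycles

### 3.1. Switch systems

A *switch system* consists of the following data:

(i) four pairwise disjoint finite sets $E_1,\dots,E_4$, each with at least two elements, whose union is denoted by $E$;

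(ii) a finite set $T$ of *switches*;

(iii) for each $t\in T$, elements $e_h(t)\in E_h$ $(h=1,\dots,4)$ and a partition of $\{1,2,3,4\}$ into three nonempty classes $H_1(t),H_2(t),H_3(t)$.

A *selection* is a map $\omega\colon T\to\{1,2,3\}$, which names the class that each switch omits. Under $\omega$, the switch $t$ *covers* the elements $e_h(t)$ with $h\notin H_{\omega(t)}(t)$. A selection is *full* if every element of $E$ is covered. A switch $t^*$ is *spare* for $\omega$ if every element of $E$ is covered by a switch other than $t^*$.

**Lemma 3.1:** *From a formula $\Phi$ in conjunctive normal form one can construct in polynomial time a switch system with the following properties.*

(i) *If $\Phi$ is unsatisfiable, there is no full selection.*

(ii) *If $\Phi$ is satisfiable, there is a full selection with a spare switch.*

(Proof) We may assume that $\Phi$ has at least one clause and no empty clause. We first apply the usual splitting of variables (see Tovey [18]). Write each clause twice, so that each variable $x$ has an even number $2r$ of occurrences. Replace these by new variables $x_1,\dots,x_{2r}$, and add the clauses

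$$\neg x_i\vee x_{i+1}\qquad(i=1,\dots,2r;\ x_{2r+1}=x_1). \tag{3.1}$$

The new formula $\Psi$ is satisfiable if and only if $\Phi$ is.

Let $E_1$ and $E_2$ consist of the clauses (3.1) with $i$ odd and with $i$ even, respectively. Let $E_3$ consist of the remaining clauses, and $E_4$ of the variables of $\Psi$. Each variable occurs exactly once in each of $E_1,E_2,E_3$, and by (3.1) it occurs with both signs.

Take one switch for each variable $t$ of $\Psi$. For $h\le3$ let $e_h(t)$ be the clause of $E_h$ containing $t$, and put $e_4(t)=t$. Let $H_1(t)$ and $H_2(t)$ consist of the indices $h\le 3$ at which $t$ occurs positively and negatively, respectively. Put $H_3(t)=\{4\}$.

A selection covers $E_4$ if and only if it never takes the value 3. For such a selection, read $\omega(t)=2$ as "$t$ is true" and $\omega(t)=1$ as "$t$ is false". The covered clauses are then exactly the satisfied ones. So a full selection exists if and only if $\Phi$ is satisfiable.

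Finally, add a new element $e_h^*$ to each $E_h$. Add three new switches, each having the elements $e_1^*,\dots,e_4^*$ and the classes $\{1\},\{2\},\{3,4\}$. They cover no old element. Two of them, with the values 1 and 2, cover all the new elements, and the third is then spare. □

### 3.2. The base polytope

Fix a switch system. We regard each $E_h$ as the arc set of a bidirected cycle. Write $E_h=\{a_1,\dots,a_\ell\}$ and take a new node set $V_h=\{v_1,\dots,v_\ell\}$. Let $V=V_1\cup\dots\cup V_4$, and for $v\in V$ let $\chi_v$ be the linear form $u\mapsto u(v)$ on $\mathbf R^V$. The two *ends* $\alpha_e,\beta_e$ of an arc $e\in E_h$ are the forms defined by

$$\alpha_{a_i}=\chi_{v_i}\quad(1\le i\le \ell),\qquad \beta_{a_i}=\chi_{v_{i+1}}\quad(1\le i<\ell),\qquad \beta_{a_\ell}=-\chi_{v_1}. \tag{3.2}$$

Put $\partial e=\alpha_e-\beta_e$. Thus $a_\ell$ has two tails, and every other arc has a tail and a head. Going once around each cycle shows that

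$$\partial e(u)=0\ \text{ for all } e\in E\quad\Longrightarrow\quad u=\mathbf 0. \tag{3.3}$$

Let $U_h=\{\pm\chi_v\mid v\in V_h\}$, and define

$$\mathcal F_0=\{f_1+f_2+f_3+f_4\mid f_h\in U_h\ (h=1,\dots,4)\}, \tag{3.4}$$

$$\|u\|=\max_{f\in\mathcal F_0}f(u)=\sum_{h=1}^4\max_{v\in V_h}|u(v)|,\qquad C=\{u\in\mathbf R^V\mid \|u\|\le1\}. \tag{3.5}$$

The polytope $C$ is the free sum of four cubes. Call $u$ a *corner* if it is $\pm1$-valued on one set $V_h$ and zero on the other three. Every member of $\mathcal F_0$ takes the value $\pm1$ at every corner.

The next lemma says that cutting $C$ along hyperplanes $\partial e=0$ creates no new vertex unless all of them are used.

**Lemma 3.2:** *Let $S$ be a proper subset of $E$, and let $\epsilon_e\in\{\pm1\}$ for $e\in S$. Then every vertex of*

$$K=\{u\in C\mid \epsilon_e\,\partial e(u)\ge0\ \ (e\in S)\} \tag{3.6}$$

*is a corner.*

(Proof) Since $|S|<|E|=|V|$, some $u'\ne\mathbf 0$ satisfies $\partial e(u')=0$ for all $e\in S$. Small multiples of $\pm u'$ lie in $K$, so $\mathbf 0$ is not a vertex.

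Let $u$ be a vertex. As $K$ is the intersection of $C$ with a cone and $u\neq\mathbf 0$, we have $\|u\|=1$. Write $u=u_1+\dots+u_4$ with $u_h$ supported on $V_h$. For $u_h\ne\mathbf 0$ the point $u_h/\|u_h\|$ lies in $K$, and $u$ is the convex combination of these points with weights $\|u_h\|$. Hence $u=u_h$ for a single $h$.

Suppose that $W=\{v\in V_h\mid |u(v)|<1\}$ is nonempty. It is a proper subset of the nodes of a cycle, so at most $|W|-1$ arcs have both nodes in $W$. Hence some $u'\ne\mathbf 0$ supported on $W$ satisfies $\partial e(u')=0$ for all those arcs. An arc with no node in $W$ also has $\partial e(u')=0$. An arc with exactly one node in $W$ has $\partial e(u)\ne0$, because its ends have different absolute values at $u$. Therefore $u\pm\delta u'\in K$ for small $\delta>0$, a contradiction. So $W$ is empty and $u$ is a corner. □

## 4. Recognition of 2-Level Polytopes

### 4.1. The polytope of a switch system

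We give each switch three variables whose sum is zero. That is, we work in the space

$$X=\{(u,z)\mid u\in\mathbf R^V,\ z\in\mathbf R^{T\times\{1,2,3\}},\ z_{t,1}+z_{t,2}+z_{t,3}=0\ \ (t\in T)\}, \tag{4.1}$$

of dimension $d=|V|+2|T|$. For $t\in T$ and $c\in\{1,2,3\}$ put

$$\mathcal G_{t,c}=\Big\{\sum_{h\in H_c(t)}f_h\ \Big|\ f_h\text{ is an end of }e_h(t)\text{ for each }h\in H_c(t)\Big\}. \tag{4.2}$$

Since the classes of $t$ partition $\{1,2,3,4\}$, we have

$$g_1+g_2+g_3\in\mathcal F_0\qquad\text{whenever } g_c\in\mathcal G_{t,c}\ (c=1,2,3). \tag{4.3}$$

Let $\mathcal F_{t,c}$ be the set of linear forms $z_{t,c}+g(u)$ on $X$ with $g\in\mathcal G_{t,c}$. Let $\mathcal F$ be the union of $\mathcal F_0$ and all the sets $\mathcal F_{t,c}$ and $-\mathcal F_{t,c}$. Then $\mathcal F=-\mathcal F$ and $|\mathcal F|\le16|E|^4+16|T|$. Define

$$Q=\{p\in X\mid f(p)\le1\ \ (f\in\mathcal F)\}. \tag{4.4}$$

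This is a bounded set with $Q=-Q$, and it has the origin in its interior. Call $p\in X$ a *sign point* if $f(p)=\pm1$ for all $f\in\mathcal F$.

Let $M_{t,c}(u)$ and $L_{t,c}(u)$ be the maximum and the minimum of $g(u)$ over $g\in\mathcal G_{t,c}$. Explicitly,

$$M_{t,c}(u)=\sum_{h\in H_c(t)}\max\{\alpha_{e_h(t)}(u),\ \beta_{e_h(t)}(u)\}, \tag{4.5}$$

and the same formula with $\min$ gives $L_{t,c}(u)$. A point $(u,z)$ lies in $Q$ if and only if $u\in C$ and each $z_t=(z_{t,1},z_{t,2},z_{t,3})$ lies in

$$Z_t(u)=\{\zeta\in\mathbf R^3\mid \zeta_1+\zeta_2+\zeta_3=0,\ \ -1-L_{t,c}(u)\le\zeta_c\le1-M_{t,c}(u)\ \ (c=1,2,3)\}. \tag{4.6}$$

For an ordering $\pi=(i,j,k)$ of $\{1,2,3\}$, let $\zeta_t^\pi(u)$ be the vector with components

$$\zeta_i=1-M_{t,i}(u),\qquad \zeta_j=-1-L_{t,j}(u),\qquad \zeta_k=M_{t,i}(u)+L_{t,j}(u). \tag{4.7}$$

**Lemma 4.1:** *Let $u\in C$ and $t\in T$.*

(i) *For every ordering $\pi$ we have $\zeta_t^\pi(u)\in Z_t(u)$. If $u$ is a corner and $z_t=\zeta_t^\pi(u)$, then all forms in $\mathcal F_{t,1}\cup\mathcal F_{t,2}\cup\mathcal F_{t,3}$ take the values $\pm1$.*

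(ii) *Every vertex of $Z_t(u)$ equals $\zeta_t^\pi(u)$ for some $\pi$.*

(Proof) Write $M_c=M_{t,c}(u)$ and $L_c=L_{t,c}(u)$.

(i) The components in (4.7) sum to zero. At $z_t=\zeta_t^\pi(u)$, the forms in $\mathcal F_{t,i}$, $\mathcal F_{t,j}$ and $\mathcal F_{t,k}$ take the values

$$1-(M_i-g(u)),\qquad -1+(g(u)-L_j),\qquad M_i+L_j+g(u), \tag{4.8}$$

with $g$ in $\mathcal G_{t,i}$, $\mathcal G_{t,j}$ and $\mathcal G_{t,k}$, respectively.

The numbers $M_i-g(u)$ and $g(u)-L_j$ are nonnegative. By (4.3), each is the difference of the values of two members of $\mathcal F_0$ at $u$. So they lie in $[0,2]$, and they lie in $\{0,2\}$ if $u$ is a corner. The third number in (4.8) is itself the value of a member of $\mathcal F_0$ at $u$. Thus all three numbers in (4.8) lie in $[-1,1]$, and they lie in $\{\pm1\}$ if $u$ is a corner.

(ii) The set $Z_t(u)$ lies in a plane, so at a vertex $\zeta$ two different components attain a bound in (4.6). If some $\zeta_i$ is at its upper bound and another component $\zeta_j$ is at its lower bound, then $\zeta$ has the form (4.7).

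Suppose that $\zeta_i$ and $\zeta_k$ are both at their upper bounds. By (4.3) we have $M_i+L_j+M_k\le1$, and hence

$$\zeta_j=-2+M_i+M_k\le-1-L_j.$$

So $\zeta_j$ is at its lower bound. Similarly, suppose that $\zeta_j$ and $\zeta_k$ are both at their lower bounds. Then $M_i+L_j+L_k\ge-1$ gives $\zeta_i=2+L_j+L_k\ge1-M_i$, so $\zeta_i$ is at its upper bound. In both cases $\zeta$ has the form (4.7). □

For a family of orderings $\Pi=(\pi_t)_{t\in T}$ define

$$\sigma_\Pi(u)=\big(u,\ (\zeta_t^{\pi_t}(u))_{t\in T}\big). \tag{4.9}$$

By Lemma 4.1(i), $\sigma_\Pi$ maps $C$ injectively into $Q$, and it maps corners to sign points.

**Lemma 4.2:** *If there is no full selection, then every vertex of $Q$ is a sign point.*

(Proof) Let $p=(u,z)$ be a vertex of $Q$. Each $z_t$ is then a vertex of $Z_t(u)$, so by Lemma 4.1(ii) we have $p=\sigma_\Pi(u)$ for some $\Pi$. Let $\omega(t)$ be the last entry of $\pi_t$, and let $S$ be the set of arcs covered under $\omega$. By assumption $S\ne E$. For $e\in S$ choose $\epsilon_e\in\{\pm1\}$ with $\epsilon_e\,\partial e(u)\ge0$, and define $K$ by (3.6). Then $u\in K$.

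For each $e\in S$, the functions $\max\{\alpha_e,\beta_e\}$ and $\min\{\alpha_e,\beta_e\}$ are linear on $K$. Formula (4.7) involves only the two classes of $t$ other than $\omega(t)$, and all arcs of these classes lie in $S$. Hence, by (4.5), $\sigma_\Pi$ is affine on $K$.

So $\sigma_\Pi$ is an injective affine map from $K$ into $Q$ that takes $u$ to a vertex. It follows that $u$ is a vertex of $K$. By Lemma 3.2, $u$ is a corner, and so $p$ is a sign point. □

**Lemma 4.3:** *If there is a full selection with a spare switch, then $Q$ has a hexagonal face, on which $u=\mathbf 0$.*

(Proof) Let $\omega$ be the selection and $t^*$ the spare switch. For each $t\ne t^*$ choose an ordering $\pi_t=(i_t,j_t,\omega(t))$. Let $F$ be the face of $Q$ defined by

$$f(p)=1\ \ (f\in\mathcal F_{t,i_t}),\qquad f(p)=-1\ \ (f\in\mathcal F_{t,j_t})\qquad(t\ne t^*). \tag{4.10}$$

Let $(u,z)\in F$ and $e\in E$. Some $t\ne t^*$ covers $e$, so two forms of $\mathcal F_{t,i_t}$, or two forms of $\mathcal F_{t,j_t}$, differ by $\partial e$. Hence $\partial e(u)=0$. By (3.3) we get $u=\mathbf 0$, and then (4.10) gives $z_t=\zeta_t^{\pi_t}(\mathbf 0)$ for all $t\ne t^*$.

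Conversely, these values together with any $z_{t^*}\in Z_{t^*}(\mathbf 0)$ give a point of $F$. So $F$ is a copy of $Z_{t^*}(\mathbf 0)$, which is the hexagon whose vertices are the permutations of $(1,-1,0)$. □

### 4.2. Presentations by a matrix and by points

Let $A$ be the $\{0,1\}$-matrix whose columns are indexed by $\mathcal F$ and whose rows are the incidence vectors of all four-element subsets of $\mathcal F$ that sum to the zero form on $X$. It can be computed in polynomial time.

**Lemma 4.4:** *The map $p\mapsto\big((1+f(p))/2\big)_{f\in\mathcal F}$ is an affine isomorphism from $Q$ onto $R(A)$. It takes sign points to $\{0,1\}$-vectors.*

(Proof) The map sends $Q$ into $R(A)$, and it is injective because $Q$ is bounded. Under the substitution $y=2x-\mathbf 1$, the system (1.2) becomes $-\mathbf 1\le y\le\mathbf 1$, $Ay=\mathbf 0$. So it suffices to show that for each $y\in\mathbf R^{\mathcal F}$ with $Ay=\mathbf 0$ there is $p\in X$ with $y(f)=f(p)$ for all $f\in\mathcal F$.

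*Step 1: $y$ is odd.* If $f'\ne\pm f$, then $\{f,-f,f',-f'\}$ is a row. Applying this to the three pairs formed from three different sets $\{f,-f\}$, we obtain $y(f)+y(-f)=0$ for every $f$.

*Step 2: construction of $u$.* Fix $h$. Let $f\ne f'$ belong to $U_h$, and let $w\ne w'$ each be a sum of one member from each of the other three sets $U_{h'}$. The forms

$$f+w,\qquad f'+w',\qquad -f'-w,\qquad -f-w'$$

are four distinct members of $\mathcal F_0$ with sum zero. By Step 1,

$$y(f+w)-y(f'+w)=y(f+w')-y(f'+w').$$

So the effect on $y$ of changing one summand in (3.4) does not depend on the other summands. Hence there are functions $\gamma_h$ on $U_h$ with

$$y(f_1+f_2+f_3+f_4)=\gamma_1(f_1)+\gamma_2(f_2)+\gamma_3(f_3)+\gamma_4(f_4).$$

Since $y$ is odd, this remains true when each $\gamma_h(f)$ is replaced by $(\gamma_h(f)-\gamma_h(-f))/2$. After this replacement put $u(v)=\gamma_h(\chi_v)$ for $v\in V_h$. Then $y(f)=f(u)$ for all $f\in\mathcal F_0$.

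*Step 3: construction of $z$.* Fix $t$ and take any $g_c\in\mathcal G_{t,c}$ $(c=1,2,3)$. By (4.1) and (4.3), the three forms $z_{t,c}+g_c$ and the form $-(g_1+g_2+g_3)$ are four distinct members of $\mathcal F$ with sum zero. Hence

$$\sum_{c=1}^3\big[\,y(z_{t,c}+g_c)-g_c(u)\,\big]=0.$$

The forms $g_c$ can be varied independently, so the $c$-th bracket does not depend on $g_c$. Take its value as the $(t,c)$-coordinate of $z$. Then $p=(u,z)$ lies in $X$, and $y(f)=f(p)$ on each $\mathcal F_{t,c}$. By Steps 1 and 2, this holds on all of $\mathcal F$. □

For the vertex presentation we use the polar $Q^\circ=\mathrm{conv}\,\mathcal F$.

**Lemma 4.5:** *One can compute in polynomial time a set $Y\subseteq\{0,1\}^d$, closed under $y\mapsto\mathbf 1-y$, such that $\mathrm{conv}\,Y$ is affinely isomorphic to $Q^\circ$.*

(Proof) It suffices to find a basis $p_1,\dots,p_d$ of $X$ consisting of sign points. The map $f\mapsto((1+f(p_i))/2)_{i=1}^d$ is then an affine isomorphism on the dual space of $X$, and we let $Y$ be the image of $\mathcal F$.

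For an arc $e=a_i\in E_h$, let $u_e$ be the corner with value $1$ on $v_1,\dots,v_i$ and value $-1$ on the rest of $V_h$. Then $\partial e(u_e)=2$, and $\partial e'(u_e)=0$ for all $e'\ne e$. So the vectors $u_e$ form a basis of $\mathbf R^V$.

Fix a family of orderings $\Pi_0$. Consider the polynomially many sign points $\sigma_\Pi(u_e)$, where $e\in E$ and $\Pi$ differs from $\Pi_0$ in at most one switch. Their span projects onto $\mathbf R^V$.

Given $t\in T$, choose an arc $e$ different from $e_1(t),\dots,e_4(t)$. Then $M_{t,c}(u_e)=L_{t,c}(u_e)$ for each $c$; call this number $\mu_c$. By (4.3), $s=\mu_1+\mu_2+\mu_3$ is $\pm1$. By (4.7), the vector $\zeta_t^\pi(u_e)+\mu$ has the entries $1,-1,s$ in the order $\pi$. As $\pi$ varies we obtain all three vectors with two entries $s$ and one entry $-s$, and their differences span the plane $\zeta_1+\zeta_2+\zeta_3=0$.

Hence the span of our sign points contains every point of $X$ with $u=\mathbf 0$, and so it is all of $X$. Gaussian elimination extracts a basis. □

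### 4.3. The main theorem

We can now combine the preceding lemmas.

**Theorem 4.6:** *Each of the following problems is coNP-complete.*

(i) *Given a $\{0,1\}$-matrix $A$ with exactly four 1's in each row, decide whether $R(A)$ is integral.*

(ii) *Given a polytope by rational inequalities, decide whether it is 2-level.*

(iii) *Given a list $Y$ of vectors in $\{0,1\}^d$, decide whether $\mathrm{conv}\,Y$ is 2-level, or equivalently, whether $Y$ has theta rank one.*

*Problems* (ii) *and* (iii) *remain coNP-complete for centrally symmetric polytopes.*

(Proof) A fractional vertex certifies a negative answer to (i). A facet-defining affine function, together with three vertices at which it takes different values, certifies a negative answer to (ii) or (iii). These certificates have polynomial size and can be checked by linear programming. So the problems are in coNP. The equivalence in (iii) is Theorem 2.3, since every point of $Y$ is a vertex of $\mathrm{conv}\,Y$.

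Given a formula $\Phi$, construct the switch system of Lemma 3.1, its polytope $Q$, the matrix $A$ of Lemma 4.4 and the set $Y$ of Lemma 4.5. Both $R(A)$ and $\mathrm{conv}\,Y$ are centrally symmetric.

Suppose that $\Phi$ is unsatisfiable. By Lemma 4.2 all vertices of $Q$ are sign points, so $R(A)$ is integral. By Proposition 2.1(i), $R(A)$ and $Q$ are 2-level. By Proposition 2.2, so is $\mathrm{conv}\,Y$.

Suppose that $\Phi$ is satisfiable. By Lemma 4.3, $Q$ and $R(A)$ have a hexagonal face. Hence $R(A)$ is neither integral nor 2-level. By Proposition 2.2, $\mathrm{conv}\,Y$ is not 2-level. □

**Corollary 4.7:**

(i) *Deciding whether a polytope is psd-minimal is coNP-hard, both for polytopes given by inequalities and for $\{0,1\}$-polytopes given by their vertices.*

(ii) *For a polytope given by inequalities, it is coNP-hard to decide whether it is combinatorially equivalent to a 2-level polytope. The same holds with "$\{0,1\}$-polytope" in place of "2-level polytope".*

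(Proof) Use the same reduction. If $\Phi$ is unsatisfiable, then $R(A)$ and $\mathrm{conv}\,Y$ are 2-level $\{0,1\}$-polytopes, and they are psd-minimal by Theorem 2.4(i). If $\Phi$ is satisfiable, then $R(A)$ has a hexagonal face, which rules out both combinatorial equivalences. In that case, by Theorem 2.4(ii) and (iii), neither $Q$ nor $Q^\circ$ is psd-minimal. □

## 5. A Gap for the Theta Rank

When $\Phi$ is satisfiable, $R(A)$ has a vertex with a coordinate equal to $1/2$. Iterating this halving gives polytopes of very large theta rank.

**Theorem 5.1:** *Fix $\varepsilon$ with $0<\varepsilon<1$. For a polytope given by a unit-slack system in $n$ variables, it is NP-hard to distinguish the following two cases.*

(i) *The polytope is integral, and hence has theta rank one.*

(ii) *The polytope has theta rank greater than $n^{1-\varepsilon}$.*

(Proof) Let $A$ be constructed from $\Phi$ as in Theorem 4.6. Let it have $N$ columns, the first of which belongs to $\mathcal F_0$. Let $k=2^q$ be the least power of two with $k\ge(2N+6)^{\lceil1/\varepsilon\rceil}$.

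We index variables by binary words $w$ of length $|w|\le q$. Let $P$ be defined by $s_\emptyset=1$ and

$$\mathbf 0\le x^w\le s_w\mathbf 1,\quad Ax^w=s_w\mathbf 2,\quad s_{w0}=x^w_1,\quad s_{w1}=s_w-x^w_1\qquad(|w|<q), \tag{5.1}$$

$$0\le y_w\le s_w\quad(|w|=q),\qquad 0\le y\le\sum_{|w|=q}y_w. \tag{5.2}$$

The numbers $s_w$ for the words of any one length are nonnegative and sum to 1. So this is a unit-slack system. It has $n\le k(N+3)$ variables, and the choice of $k$ gives $n^{1-\varepsilon}\le k/2$.

*Case 1: $\Phi$ is unsatisfiable.* Then $R(A)$ is integral. Given a point of $P$, we construct a random $\{0,1\}$-point of $P$, whose coordinates we mark with hats.

Start at the empty word. On reaching a word $w$ with $|w|<q$, put $\hat s_w=1$ and let $\hat x^w$ be a random vertex of $R(A)$ with mean $x^w/s_w$. Move to $w0$ if $\hat x^w_1=1$, and to $w1$ otherwise. By induction each word $w$ is reached with probability $s_w$, so we never divide by zero.

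At the final word $w$, put $\hat s_w=1$, and put $\hat y_w=1$ with probability $y_w/s_w$. If $\hat y_w=1$, put $\hat y=1$ with probability $y/\sum_{w'} y_{w'}$. All other coordinates are zero.

The resulting point satisfies (5.1) and (5.2), and its mean is the given point. Hence $P$ is integral. It has theta rank one by Proposition 2.1(i) and Theorem 2.3.

*Case 2: $\Phi$ is satisfiable.* By Lemmas 4.3 and 4.4, $R(A)$ has a vertex $x^*$ with $x_1^*=1/2$. The vector $(1,x^*)$ spans an extreme ray of the cone over $R(A)$. So the conditions $x^w=s_wx^*$ $(|w|<q)$ define a face of $P$.

On this face $s_w=2^{-|w|}$, and only the variables $\xi_w=ky_w$ and $\eta=ky$ are not fixed. They are subject to

$$\xi\in[0,1]^k,\qquad 0\le\eta\le|\xi|,\qquad\text{where } |\xi|=\sum_w\xi_w.$$

In particular, $(\xi,0)$ and $(\xi,|\xi|)$ give vertices of $P$ for every $\xi\in\{0,1\}^k$.

Let $r$ be the theta rank of $P$. Since $\eta\ge0$ on $P$, there are polynomials $g_i$ of degree at most $r$ such that $\eta=\sum_i g_i(\xi,\eta)^2$ at all these vertices. Taking $\eta=0$ shows that $g_i(\xi,0)=0$ on $\{0,1\}^k$. Write

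$$g_i(\xi,\eta)=g_i(\xi,0)+\eta\,g_i'(\xi,\eta),$$

where $g_i'$ has degree at most $r-1$. Taking $\eta=|\xi|$ shows that the polynomial

$$1-|\xi|\sum_i g_i'(\xi,|\xi|)^2 \tag{5.3}$$

vanishes at every nonzero point of $\{0,1\}^k$. It equals 1 at $\mathbf 0$. Its multilinear reduction is therefore $\prod_w(1-\xi_w)$, which has degree $k$. Since (5.3) has degree at most $2r-1$, we obtain $r\ge(k+1)/2>n^{1-\varepsilon}$. □

## References

[1] K. Ando: A characterization of perfect $\{0,\pm1\}$-matrices. Report No. 715. Institute of Policy and Planning Sciences, University of Tsukuba (March 1997).

[2] M. Aprile, M. Conforti, Y. Faenza, S. Fiorini, T. Huynh and M. Macchia: Slack matrices, $k$-products, and 2-level polytopes. arXiv:2106.12829 (2021).

[3] A. Bohn, Y. Faenza, S. Fiorini, V. Fisikopoulos, M. Macchia and K. Pashkovich: Enumeration of 2-level polytopes. *Mathematical Programming Computation* **11** (2019) 173-210.

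[4] E. Boros and O. Čepek: On perfect $0,\pm1$ matrices. *Discrete Mathematics* **165-166** (1997) 81-100.

[5] E. Boros, K. Elbassioni, V. Gurvich and H. R. Tiwary: The negative cycles polyhedron and hardness of checking some polyhedral properties. *Annals of Operations Research* **188** (2011) 63-76.

[6] M. Chudnovsky, G. Cornuéjols, X. Liu, P. Seymour and K. Vušković: Recognizing Berge graphs. *Combinatorica* **25** (2005) 143-186.

[7] M. Conforti, G. Cornuéjols and C. De Francesco: Perfect $0,\pm1$ matrices. *Linear Algebra and its Applications* **253** (1997) 299-309.

[8] G. Ding, L. Feng and W. Zang: The complexity of recognizing linear systems with certain integrality properties. *Mathematical Programming* **114** (2008) 321-334.

[9] J. Gouveia, P. A. Parrilo and R. R. Thomas: Theta bodies for polynomial ideals. *SIAM Journal on Optimization* **20** (2010) 2097-2118.

[10] J. Gouveia, R. Z. Robinson and R. R. Thomas: Polytopes of minimum positive semidefinite rank. *Discrete & Computational Geometry* **50** (2013) 679-699.

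[11] F. Grande and R. Sanyal: Theta rank, levelness, and matroid minors. *Journal of Combinatorial Theory* **B 123** (2017) 1-31.

[12] B. Guenin: Perfect and ideal $0,\pm1$ matrices. *Mathematics of Operations Research* **23** (1998) 322-338.

[13] Y. T. Ikebe and A. Tamura: Perfect bidirected graphs. Report CSIM 96-03. University of Electro-Communications, Chofu, Japan (May 1996).

[14] C. H. Papadimitriou and M. Yannakakis: On recognizing integer polyhedra. *Combinatorica* **10** (1990) 107-109.

[15] E. C. Sewell: Binary integer programs with two variables per inequality. *Mathematical Programming* **75** (1996) 467-476.

[16] P. D. Seymour: Decomposition of regular matroids. *Journal of Combinatorial Theory* **B 28** (1980) 305-359.

[17] S. Sullivant: Compressed polytopes and statistical disclosure limitation. *Tohoku Mathematical Journal* **58** (2006) 433-445.

[18] C. A. Tovey: A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* **8** (1984) 85-89.
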